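# Rule Interactions Determine the Efficient Learnability of Series of Sequential Functions from Given Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A phonological grammar is often modeled as a series of sequential transductions, whose composition can be exponentially larger than the series itself. We determine which rule interactions allow the composition to be learned from queries in time polynomial in the size of the series, given the finite-state structure of each rule. Feeding and bleeding are the transparent interactions, and counterfeeding and counterbleeding are the opaque ones. We give polynomial-time learners for arbitrarily long series whose interactions are all transparent or all opaque. If one-way functions exist, permitting any one transparent interaction together with any one opaque interaction makes polynomial-time learning impossible, even over a binary alphabet. This classifies all sixteen combinations of the four interactions.

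**Keywords:** rule ordering, opacity, query learning, sequential transductions, structured classes of transductions

## 1. Introduction

Generative phonology derives surface forms from underlying forms by applying rules in order, and it has long been conjectured that the order affects how hard a grammar is to learn. Kiparsky (1968) proposed that learners favor the orders in which rules apply most, namely feeding and counterbleeding. Kiparsky (1971) proposed instead that they favor the *transparent* orders, feeding and bleeding, over the *opaque* orders, counterfeeding and counterbleeding. These proposals have been examined by simulating particular learners on small grammars (Jarosz, 2016; Nazarov and Pater, 2017). Naik et al. (2025) sort long series of rules into the sixteen possible combinations of the four interactions and measure their difficulty for language models.

Provable results have mostly concerned the composition of the series. The learners of Oncina et al. (1993) and Jardine et al. (2014) are efficient in the size of the composed transducer, and such methods cover many opaque maps (Chandlee et al., 2018). However, composing $n$ two-state rules can require $2^n$ states. Hua and Jardine (2021) learn two local functions from their composition. Our starting point is the work of Schilling and Mortensen (2026), who identify arbitrarily many sequential rules of given structure under faithfulness conditions. Their method first learns the composed transducer, and its efficiency guarantee is for two rules. They argue that feeding is the main challenge to their conditions. Outside phonology, Moerman (2018) learns products of automata whose outputs are separately visible, and Ronca et al. (2023) bound the sample complexity of cascades without addressing running time.

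This paper asks when the exponential cost can be avoided. Our main result, Theorem 3, is a dichotomy. Assuming one-way functions, a set of interactions permits learning in time polynomial in the total size of the rules if and only if it is wholly transparent or wholly opaque. To our knowledge, this is the first complexity classification of learning by rule interaction, and it includes the first polynomial-time learner for unboundedly many finite-state rules that feed and bleed one another.

The transparent case needs the most work. A letter may be rewritten many times, and no intermediate form is observed. Queries can show that a conjectured rewrite preserves the surface form, but they cannot show that it moves the derivation forward. We resolve this by showing that the *last* rule that keeps a derivation among letters already visited points to a letter from which it can safely proceed.

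Section 2 fixes notation and the learning model. Section 3 defines the interactions and states the dichotomy. Sections 4 and 5 give the two learners, and Section 6 proves the lower bounds. Section 7 discusses the linguistic meaning and limits of the result, and Section 8 concludes. The appendices treat rules with right-hand contexts and identification in the limit.

## 2. Preliminaries

We follow the notation of Schilling and Mortensen (2026). $\Sigma$ is a finite alphabet, $\lambda$ is the empty string, and $u \preceq v$ means that $u$ is a prefix of $v$. A *rule* is a total initial-empty sequential transduction $f : \Sigma^* \to \Sigma^*$, that is, a function computed by a complete deterministic finite automaton that emits a string on each transition. Its *tail functions* $f_u$ are defined by $f(uv) = f(u) f_u(v)$. They obey the composition rule $(f \circ g)_u = f_{g(u)} \circ g_u$. The *tail congruence* of $f$ relates $u$ and $v$ when $f_u = f_v$. It is a right congruence of finite index.

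A rule $f$ is *faithful to $v$ after $u$* if $f_{uw}(\sigma) = \sigma$ whenever $w\sigma \preceq v$. We omit "after $u$" when $u = \lambda$. It is *feeding-faithful* to $g$ if it is faithful to $g_u(\sigma)$ after $g(u)$ whenever $g_u(\sigma) \neq \sigma$.

We number a *series* $f_1, \ldots, f_n$ in order of application, and write

$$F^{(i)} = f_i \circ \cdots \circ f_1, \qquad F^{(0)} = \mathtt{id}, \qquad F = F^{(n)}, \qquad d_i(u,\sigma) = (f_i)_u(\sigma).$$

The tail congruence of $f_i$ is $\sim_i$. The *structure* of the series is the list of automata for $\sim_1, \ldots, \sim_n$, and $m$ is their total number of states. Throughout, we fix a constant $\ell \geq 1$ and assume $|d_i(u,\sigma)| \leq \ell$. Rules may thus substitute, delete, and make bounded insertions. None of $n$, $m$ and $|\Sigma|$ is fixed.

We use exact learning (Angluin, 1988). The learner receives $\Sigma$ and the structure. A *value query* on $u$ returns $F(u)$, which the learner need not read to the end. An *equivalence query* submits a program as a hypothesis. The program is accepted if it computes $F$, and otherwise a counterexample $(u, F(u))$ is returned.

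A class of series is *efficiently learnable* if some learner reaches an accepted hypothesis with probability at least $2/3$, using time polynomial in $m$, $|\Sigma|$ and the length of the longest counterexample received so far. Hypotheses must run in time polynomial in these quantities and their input length. Our learners are deterministic.

## 3. Interaction Conditions on the Target Class of Series

One rule can affect another by changing its context or by changing the letter it acts on. Definition 1 names these effects without regard to order.

**Definition 1 (effects)** *Let $f, g$ be rules.*

- *$g$ opens $f$ if $f_{g(u)}(\sigma) \notin \{\sigma, f_u(\sigma)\}$ for some $u, \sigma$.*
- *$g$ closes $f$ if $f_u(\sigma) \notin \{\sigma, f_{g(u)}(\sigma)\}$ for some $u, \sigma$.*
- *$g$ supplies $f$ if $f$ is not feeding-faithful to $g$.*
- *$g$ competes with $f$ if $g_u(\sigma) \neq \sigma$ and $f_u(\sigma) \neq \sigma$ for some $u, \sigma$.*

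Note that $g$ neither opens nor closes $f$ exactly when $f_{g(u)}(\sigma) = f_u(\sigma)$ for all $u, \sigma$. Adding order gives a formal version of the four traditional interactions (see Baković, 2011).

**Definition 2 (interactions)** *A series exhibits*

- feeding *if $f_i$ opens or supplies $f_j$ for some $i < j$;*
- bleeding *if $f_i$ closes or competes with $f_j$ for some $i < j$;*
- counterfeeding *if $f_j$ opens or supplies $f_i$ for some $i \leq j$;*
- counterbleeding *if $f_j$ closes $f_i$ for some $i \leq j$.*

*It is* transparent *if it exhibits neither counterfeeding nor counterbleeding.*

Competition is symmetric. It is a form of mutual bleeding, and we count it as bleeding. The case $i = j$ is counted as opaque because a rule does not read its own output.

**Example 1** *Let $f$ change* s *to* ʃ *immediately after* i*, and let $g$ change* s *to* ʃ *whenever* ʃ *occurs anywhere earlier. The series $f, g$ is transparent and exhibits feeding, as in* isas ↦ iʃas ↦ iʃaʃ*. The series $g, f$ maps* isas *to* iʃas *and exhibits counterfeeding. Taking $n$ copies of $g$ on disjoint pairs of letters gives a transparent series with $m = 2n$ whose composition needs $2^n$ states.*

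**Theorem 3 (dichotomy)** *Let $S$ be a set of interactions, and let $\mathbb{C}_S$ be the class of series that exhibit only interactions in $S$.*

1. *If $S \subseteq \{\text{feeding}, \text{bleeding}\}$ or $S \subseteq \{\text{counterfeeding}, \text{counterbleeding}\}$, then $\mathbb{C}_S$ is efficiently learnable.*
2. *Otherwise, if one-way functions exist, $\mathbb{C}_S$ is not efficiently learnable, even for letter-to-letter rules over $\{0,1\}$.*

Part 1 is proved in Theorems 6 and 8, and part 2 in Theorem 10. We first record what transparency provides. Informally, a processed prefix may be replaced by its surface form, and after a surface form a rule only produces letters that no earlier rule would change.

**Lemma 4 (surface contexts)** *Let the series be transparent and let $v \in \mathrm{img}(F)$.*

*(a) $F(F(u)x) = F(ux)$ for all strings $u, x$. In particular, $F(v) = v$.*

*(b) If $d_i(v,\sigma) = \sigma$ for all $i$, then $F(v\sigma) = v\sigma$. Otherwise $F(v\sigma) = F(v \cdot d_i(v,\sigma))$ for the least $i$ with $d_i(v,\sigma) \neq \sigma$.*

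*(c) If $d_j(v,\sigma) = z\tau y \neq \sigma$ with $\tau \in \Sigma$ and $F(vz) = v$, then $d_i(v,\tau) = \tau$ for all $i \leq j$.*

**Proof** Let $i \leq j$. Transparency says that $f_i$ is feeding-faithful to $f_j$ and that

$$d_i(f_j(u),\sigma) = d_i(u,\sigma). \tag{1}$$

Suppose that $i = j$ or that $f_i$ is faithful to $u$. We claim that $f_i$ is faithful to $f_j(u)$. Take $x\sigma \preceq u$. If $d_j(x,\sigma) \neq \sigma$, then $f_i$ is faithful to this output after $f_j(x)$ by feeding-faithfulness. Otherwise the output is $\sigma$, and $d_i(f_j(x),\sigma) = d_i(x,\sigma) = \sigma$. This proves the claim, and induction on $j$ gives

$$f_1, \ldots, f_j \text{ are faithful to } F^{(j)}(u). \tag{2}$$

Next, $f_j(f_j(u)x) = f_j(ux)$ by induction on $x$. The base case is the claim with $i = j$. The step holds because, by Equation 1, $d_j(y,\sigma)$ depends only on $f_j(y)$ and $\sigma$. Another use of Equation 1 now gives $d_i(f_j(u)x,\sigma) = d_i(ux,\sigma)$ for all $x,\sigma$. Thus $f_j(u) \sim_i u$ whenever $i \leq j$, and so

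$$F^{(i-1)}(u) \sim_i F(u). \tag{3}$$

For *(a)*, the composition rule and Equation 3 give $F_u = (f_n)_{F(u)} \circ \cdots \circ (f_1)_{F(u)}$, which depends only on $F(u)$. Since $F(F(u)) = F(u)$ by Equation 2, we get $F(F(u)x) = F(u)F_u(x) = F(ux)$.

For *(b)*, every rule is faithful to $v$ by Equation 2, which settles the first case. In the second case, put $w = d_i(v,\sigma)$. Then $F^{(i)}(v\sigma) = vw$, and $F^{(i)}(vw) = vw$ by Equation 2. Applying the remaining rules gives $F(v\sigma) = F(vw)$.

For *(c)*, we have $f_j(v) = v$, so each of $f_1, \ldots, f_j$ is faithful to $z\tau y$ after $v$. Hence $d_i(vz,\tau) = \tau$ and $F^{(i-1)}(vz) = vz$. Equation 3 gives $vz \sim_i F(vz) = v$, so $d_i(v,\tau) = \tau$. ■

## 4. Learning a Series with Only Opaque Interactions

Both learners use a standard online method for decision lists (Rivest, 1987; Helmbold et al., 1990), which we state in the form we need. There is a finite set of *items*. In each *situation*, some items *apply*, and each applicable item is either *sound* or *unsound*. Every item has a level, initially $1$. To *choose* an item is to take an applicable item of lowest level, with a fixed way of breaking ties. To *demote* an item is to add $1$ to its level.

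**Lemma 5 (demotion)** *Suppose there are $M$ items. Suppose also that there is a list of items such that, in every situation, some listed item applies and the first one that applies is sound. If an item is demoted only when it is the current choice in a situation where it is unsound, then at most $M^2$ demotions occur.*

**Proof** Delete repetitions from the list. We show that its $t$-th item always has level at most $t$. If that item is chosen at level $t$, then no earlier listed item applies, since those have lower levels. It is therefore sound and is not demoted. It follows that every chosen item has level at most $M$, so no item is demoted more than $M$ times. ■

Our items are built from *moves*, which are of two kinds.

- A *rewrite* is a tuple $(i, q, \sigma, w)$, where $q$ is a class of $\sim_i$, $w \neq \sigma$ and $|w| \leq \ell$. It has *index* $i$, *focus* $\sigma$ and *output* $w$. It is *genuine* if $d_i(u,\sigma) = w$ for $u \in q$.
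- A *stop* has a focus $\sigma$, and its output is $\sigma$.

The number $P$ of moves is at most $(\ell+1)\, m\, |\Sigma|^{\ell+1}$. The learner can list the moves, but does not know which rewrites are genuine.

Without feeding and bleeding, every rule behaves as if it read the underlying form, so the moves themselves can serve as items.

**Theorem 6 (opaque series)** *The series that exhibit neither feeding nor bleeding are efficiently learnable, with at most $P^2 + 1$ equivalence queries.*

**Proof** For $i < j$ we have $d_j(f_i(y),\tau) = d_j(y,\tau)$ for all $y, \tau$. Hence $d_j(F^{(j-1)}(u),\sigma) = d_j(u,\sigma)$. If this equals $\sigma$ for every $j$, then $F_u(\sigma) = \sigma$.

Otherwise, let $i$ be least with $w = d_i(u,\sigma) \neq \sigma$, so that $F^{(i)}(u\sigma) = F^{(i)}(u)w$. Since $f_i$ supplies no later rule, all later rules are faithful to $w$ after $F^{(i)}(u)$. Now suppose that $f_k, \ldots, f_n$ are faithful to $w$ after a string $y$. Then $f_k(yw') = f_k(y)w'$ for all $w' \preceq w$, so the first equation of this proof shows that $f_{k+1}, \ldots, f_n$ are faithful to $w$ after $f_k(y)$. By induction, $F_u(\sigma) = w$.

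Let a situation be a pair $(u,\sigma)$. A move applies if its focus is $\sigma$ and, in the case of a rewrite, its class contains $u$. It is sound if its output is $F_u(\sigma)$. We have shown that the genuine rewrites by increasing index, followed by the stops, form a list as in Lemma 5.

The hypothesis concatenates the outputs of the moves chosen at the positions of its input. Given a counterexample, value queries on its prefixes reveal an unsound choice, which we demote. This happens at most $P^2$ times. ■

## 5. Learning a Series with Only Transparent Interactions

Lemma 4 suggests computing $F$ from left to right. After a surface prefix $v$, we would rewrite the next letter until it is stable, and then append it to $v$. A conjectured rewrite of $\sigma$ to $w$ can be checked by asking whether $F(v\sigma) = F(vw)$. This check does not ensure termination. If the rules change a to b and then b to c, the false rewrite of b to a passes every such check.

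We therefore keep a set $B$ of letters already visited, and only permit moves that leave it. This creates a second difficulty. The genuine rewrite of a letter may lead back into $B$, and the later genuine rewrites of that letter may be wrong because they are bled. So we must also decide which letter of $B$ to continue from.

To handle deletion, we also keep a set $Z$ of letters known to vanish after $v$. Consider a triple $(v, B, Z)$ with $B, Z \subseteq \Sigma$ disjoint and $B$ nonempty.

- A move is *live* if its focus is in $B$ and, in the case of a rewrite, its class contains $v$.
- The *head* of a rewrite is the first letter of its output that is not in $Z$, if there is one.
- A rewrite is *inner* if it is live and has a head in $B$.

An item is now a pair $(r, a)$, where $r$ is a rewrite or a blank and $a$ is a move. It applies if $a$ is live and not inner, and either $r$ is blank or $r$ is inner with head equal to the focus of $a$. Only $a$ is carried out. The role of $r$ is to select its focus. There are at most $P^2$ items, and some item always applies, namely a blank paired with a stop at a letter of $B$.

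**Lemma 7 (exiting)** *Let $H$ be a set of genuine rewrites. There is a list of items with the following property. Suppose that a triple satisfies:*

$(*)$ *if $r \in H$ is inner, with index $j$ and head $\tau$, then every live member of $H$ with focus $\tau$ has index greater than $j$.*

*Then some listed item applies. The move of the first such item is either the live member of $H$ of least index for its focus, or a stop whose focus has no live member of $H$.*

**Proof** List the items $(r,a)$ in which $r$ is blank or in $H$, and $a$ is a stop or in $H$. Group them by $r$. Order the groups by *decreasing* index of $r$, with the blank last. Within each group, order the moves by *increasing* index, with the stops last.

Some item of the blank group applies, so there is a first applicable item $(r,a)$. Let $\tau$ be the focus of $a$. We claim that no member of $H$ with focus $\tau$ is inner. This is immediate if no member of $H$ is inner. Otherwise, note that every inner member of $H$ gives an applicable item when paired with the stop at its head. Hence $r$ is an inner member of $H$ of greatest index, and $\tau$ is its head. By $(*)$, an inner member with focus $\tau$ would have a still greater index. This proves the claim.

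Consequently $(r,a')$ applies for every live $a' \in H$ with focus $\tau$. The order within the group gives the conclusion. ■

Algorithm 1 is the hypothesis. The string $s$ is what remains to be processed. For each $\sigma \in B$, the string $\sigma s_\sigma$ is an alternative to $s$.

**Algorithm 1:** The hypothesis for a transparent series.

**Data:** an input $u$, the levels of the items, and a cap $c$

1. Set $v \leftarrow \lambda$, $Z \leftarrow \emptyset$ and $s \leftarrow u$.
2. If $s \in Z^*$ or $|v| > c|u|$, return $v$.
3. Write $s = z\tau y$ with $z \in Z^*$ and $\tau \notin Z$. Set $B \leftarrow \{\tau\}$ and $s_\tau \leftarrow y$.
4. Choose an item for $(v,B,Z)$. Let its move have focus $\sigma$ and output $w$.
   - If the move is a stop, set $v \leftarrow v\sigma$, $Z \leftarrow \emptyset$ and $s \leftarrow s_\sigma$. Go to 2.
   - If it is a rewrite with $w \in Z^*$, set $Z \leftarrow Z \cup \{\sigma\}$ and $s \leftarrow s_\sigma$. Go to 2.
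   - Otherwise write $w = z\tau y$ with $z \in Z^*$ and $\tau \notin Z$. Set $B \leftarrow B \cup \{\tau\}$ and $s_\tau \leftarrow y s_\sigma$. Go to 4.

**Theorem 8 (transparent series)** *The transparent series are efficiently learnable, with at most $P^4 + \lceil n \log_2 \ell \rceil + 1$ equivalence queries.*

**Proof** First we bound the running time of Algorithm 1 for arbitrary levels. A chosen move is never inner, so the third case of step 4 enlarges $B$. The second case enlarges $Z$. Hence $O(|\Sigma|^2)$ choices are made before $v$ grows or the algorithm returns. Each choice increases the greatest length of a stored string by at most $\ell$. The time is thus polynomial in $P$, $c$ and $|u|$.

Let a situation be a triple $(v,B,Z)$ with $F(v) = v$ and $F(v\zeta) = v$ for all $\zeta \in Z$. By Lemma 4(a), $F(vz) = v$ then holds for all $z \in Z^*$. Call an item sound if its move is a stop with $F(v\sigma) = v\sigma$, or a rewrite with $F(v\sigma) = F(vw)$. Let $H$ be the set of all genuine rewrites. Lemma 4(c) gives $(*)$ in every situation. By Lemma 7 and Lemma 4(b), the first applicable listed item is sound. Lemma 5 therefore applies and bounds the number of demotions by $P^4$.

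Suppose that all choices so far in a run on $u$ were sound. We claim that $F(v) = v$, that $F(v\zeta) = v$ for all $\zeta \in Z$, and that

$$F(u) = F(vs) \text{ at step 2}, \qquad F(u) = F(v\sigma s_\sigma) \text{ for all } \sigma \in B \text{ at step 4}. \tag{4}$$

This holds initially. By Lemma 4(a), $F(x) = F(x')$ implies $F(xy) = F(x'y)$ for every $y$. So a prefix $z \in Z^*$ may be dropped after $v$, and $\sigma$ may be replaced by $w$ after a sound rewrite. In the second case of step 4, soundness also gives $F(v\sigma) = F(vw) = v$. In the first case, it gives $F(v\sigma) = v\sigma$. Every step thus preserves the claim.

Equation 4 shows that $v \preceq F(u)$ throughout such a run, and that $v = F(u)$ once $s \in Z^*$. So a run with only sound choices is either correct or stopped by the cap, and in the latter case $|F(u)| > c|u|$.

The learner starts with $c = 1$ and submits Algorithm 1. On a counterexample $(u, F(u))$, it replays the run and tests the choices in order by value queries. If some choice is unsound, it demotes the item of the first such choice. By the claim, that choice was made in a situation, as Lemma 5 requires. If all choices are sound, it doubles $c$.

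Since $|F(u)| \leq \ell^n |u|$, there are at most $\lceil n \log_2 \ell \rceil$ doublings. After each, $c$ is at most twice the length of a counterexample. Finally, in each test $F(v\sigma) \preceq F(u)$ by Equation 4, so the learner reads at most $|F(u)| + 1$ letters of any answer. The total time is polynomial. ■

Both learners use the structure only to test whether a string lies in a class. They never use the index of a rewrite. The structure may therefore be replaced by any list of polynomial-time decidable languages such that each set $\{u \mid d_i(u,\sigma) = w\}$ with $w \neq \sigma$ is a union of listed languages. The lists used in the proofs remain valid when indices are forgotten. In this form, the learners are told neither the number of rules, nor their order, nor which contexts belong to which rule.

## 6. Hardness of Mixing Transparent and Opaque Interactions

If one-way functions exist, then so do pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). That is, there are functions $\varphi_s : \{0,1\}^k \to \{0,1\}$, indexed by $s \in \{0,1\}^k$ and computable in polynomial time from $s$ and the argument, with the following property. No probabilistic polynomial-time oracle algorithm distinguishes $\varphi_s$, for uniform $s$, from a uniformly random function with non-negligible advantage.

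It is well known that such functions obstruct learning (Valiant, 1984). Our task is to compute them using only two interactions and a structure that does not reveal $s$. As in Angluin and Kharitonov (1995), we must also make unintended queries useless. Here the danger is that a learner may submit a partly completed derivation.

Each series below has a *secret* $(s,\pi) \in \{0,1\}^{2k}$, where $\pi$ is padding. It acts on *boards*, which are binary strings of a fixed length $N$ polynomial in $k$. The positions of a board are called *cells*. From left to right, they are:

- two control cells $t$ and $e$;
- $k$ input cells, holding a string $x$;
- the *key cells*, which are an adjacent pair for each bit of the secret and one extra cell;
- a *work cell* for each gate of a circuit except the last, in topological order;
- an alarm cell $a$, and an output cell $o$ that belongs to the last gate.

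Let $W$ be the set of key and work cells. The *code* of the secret places $(b, 1-b)$ in the pair for a bit $b$, and $1$ in the extra cell. The *clean board* for $x$ is $0$ outside the input cells.

**Lemma 9 (hiding)** *For each pair of one transparent and one opaque interaction, there are letter-to-letter series over $\{0,1\}$, one for each secret, such that:*

*(a) they exhibit no interaction outside the pair;*

*(b) their structure depends only on $k$ and is computable in time polynomial in $k$;*

*(c) $F$ copies all letters after the first $N$, and on the clean board for $x$ it leaves $\varphi_s(x)$ in $o$;*

*(d) a polynomial-time procedure with an oracle for $\varphi_s$ computes $F$ on every board whose pairs of key cells do not spell the code. On the clean board for $x$, it places the oracle's answer on $x$ in $o$.*

**Proof** We describe rules by instructions that *set* a cell (change $0$ to $1$) or *clear* it (change $1$ to $0$), under a condition on earlier cells. The instructions of one rule act simultaneously, and all other letters are copied. To *write the key* is to set the key cells that are $1$ in the code.

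In these terms, $g$ opens $f$ if, on some board, it turns a condition of $f$ from false to true. It closes $f$ if it turns one from true to false. It supplies $f$ if it changes a cell that $f$ would then change back. Two rules compete if they change the same cell of the same board.

We use two kinds of circuit, both of polynomial size and independent of the secret. A *NOR circuit* has NOR gates of fan-in at most two. A *monotone circuit* has AND and OR gates of fan-in two, and may also read negated input cells. Either kind can compute $\varphi_s(x)$ from $x$ and the code, since the code contains the complement of each bit. A gate *fires* if it evaluates to $1$ on the current contents of the cells it reads. A step "for each gate" stands for one rule per gate, in topological order. Every other step is a single rule. No rule changes an input cell.

*Feeding and counterfeeding.* Take a monotone circuit whose last gate is the OR of $a$ with a gate computing $\varphi_s(x)$.

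1. Set $a$ if $e = 1$ or some cell of $W$ is $1$.
2. Write the key.
3. For each gate, set its cell if $e = 1$ or the gate fires.
4. Set $e$ and clear all of $W$.

Steps 1–3 only set cells, which falsifies no condition. After step 4, every condition is true. So no rule closes any rule. No two rules set the same cell or clear the same cell, so none compete. This excludes bleeding and counterbleeding.

The final board has $e = 1$ and $W$ cleared. If $e$, $a$ or a cell of $W$ was initially $1$, it has $a = o = 1$. Otherwise $a$ stays $0$, and $o$ becomes $o \vee \varphi_s(x)$.

*Feeding and counterbleeding.* Take a monotone circuit for $\varphi_s(x)$.

1. If $t = e = 0$, write the key and clear all other cells of $W$.
2. Set $t$.
3. For each gate, set its cell if $t = 1$, $e = 0$ and the gate fires.
4. Set $e$.
5. If $e = 1$, clear all of $W$.

Step 1 acts only when $t = 0$, where all conditions of step 3 are false. Setting $t$ or a gate's cell does not falsify those conditions, and no rule clears $e$. So no rule closes a later one. Only steps 1 and 5 can change a cell in the same direction, and their conditions are exclusive. This excludes bleeding.

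No rule opens step 1, since $t$ and $e$ are never cleared. A gate's condition is unaffected by its own rule and by later gates, and it is false after any change made by step 4 or 5. Step 5 does not affect its own condition. As for supplying, step 1 is inactive after a change by a gate, and steps 1 and 3 are inactive after a change by step 5. No rule both sets and clears one cell. This excludes counterfeeding.

If initially $t = e = 0$, the final board has $t = e = 1$ and $W$ cleared, and $o$ becomes $o \vee \varphi_s(x)$. Otherwise step 1 does nothing, and the series can be run without the secret.

*Bleeding and counterfeeding.* Take a NOR circuit for $\varphi_s(x)$.

1. Set $o$ if $e = 1$ or some cell of $W$ is $1$.
2. Write the key.
3. For each gate, set its cell if $e = 1$ or the gate fires.
4. Set $e$ and all of $W$.

No cell is ever cleared, so no rule supplies any rule. Setting a cell cannot make a NOR gate fire, and only the last rule changes $e$. So no rule opens a later one, which excludes feeding. The condition of step 1 is never falsified. A gate's condition is unaffected by its own rule and by later gates, and it is true after step 4. This excludes counterbleeding.

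The final board has $e$ and $W$ set. If $e$ or a cell of $W$ was initially $1$, it has $o = 1$. Otherwise $o$ becomes $o \vee \varphi_s(x)$.

*Bleeding and counterbleeding.* Call the key cells *empty* if all are $0$, and *full* if every pair contains a $1$. Take a NOR circuit that computes $\varphi_s(x)$ from $x$ and a code, and returns $1$ whenever some pair contains two $1$s.

1. Set $o$ if $e = 0$ and either some work cell is $1$ or the key cells are neither empty nor full.
2. If $e = 0$, write the key.
3. For each gate, set $e$ unconditionally, and set the gate's cell if it fires.
4. Set $e$ and all of $W$.

No cell is ever cleared, so no rule supplies any rule, and no rule opens step 2 or step 3. Consider the condition of step 1. It does not read $o$, and it is false after any rule of step 3 or 4. If step 2 acts, it leaves the key cells full and the work cells unchanged, so it cannot make the condition true. Hence no rule opens any rule. This excludes feeding and counterfeeding.

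The final board has $e$ and $W$ set. If initially $e = 1$, the secret is not used. If the condition of step 1 holds, then $o$ becomes $1$. In the remaining cases $e$ and the work cells are $0$. If the key cells are empty, $o$ becomes $o \vee \varphi_s(x)$. If they are full and their pairs do not spell the code, then step 2 produces a pair with two $1$s, and $o$ becomes $1$.

In all four cases, the cells not mentioned in the description of the final board are unchanged. This proves *(a)*, *(c)* and *(d)*.

For *(b)*, each rule has a transducer with $O(N)$ states, since it counts positions and evaluates its condition with constant memory. Minimization gives the tail congruence. Only the rule that writes the key depends on the secret. The last cell $L$ that this rule can change does not depend on the secret, because the code ends in $1$. Its tail after $u$ is the identity exactly when $|u| \geq L$ or $u$ already violates its condition on the control cells. For all other $u$, the tail depends only on $|u|$, and the last position it can change is $L - |u|$. Such strings are therefore congruent exactly when their lengths agree. So this tail congruence is also independent of the secret. ■

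**Theorem 10 (mixed series)** *If one-way functions exist and $S$ contains both a transparent and an opaque interaction, then $\mathbb{C}_S$ is not efficiently learnable, even for letter-to-letter rules over $\{0,1\}$.*

**Proof** The class contains one of the families of Lemma 9. Suppose it has an efficient learner. On this family, while all counterexamples are boards, a polynomial $T(k)$ bounds the time of the learner and the time of its hypotheses on boards.

Given an oracle $R : \{0,1\}^k \to \{0,1\}$, run the learner on the structure from Lemma 9(b). Answer value queries by the procedure of Lemma 9(d) with oracle $R$. A short query is padded to a board and the answer is truncated. On a long query, the excess is copied.

At an equivalence query, draw $k$ uniform strings $x$, and compare the hypothesis with the procedure on their clean boards. If there is a disagreement, return it as a counterexample. If there is none, halt and report "pseudorandom". If the learner halts without this happening, or a time bound is exceeded, report "random".

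Suppose that $R = \varphi_s$, and draw $\pi$ uniformly. The simulation does not depend on $\pi$, so some query spells the code of $(s,\pi)$ with probability at most $T(k)2^{-k}$. Apart from this event, every answer is correct for the series with secret $(s,\pi)$. A correct hypothesis passes the comparison, so we report "pseudorandom" with probability at least $2/3 - o(1)$.

Suppose that $R$ is uniformly random. Except with negligible probability, the strings drawn for each comparison are distinct and have not yet been submitted to $R$. Each hypothesis then passes with probability at most $2^{-k}$. So we report "pseudorandom" with negligible probability, which contradicts the pseudorandomness of $\varphi$. ■

A set $S$ outside part 1 of Theorem 3 contains an interaction of each kind. This completes the proof of the dichotomy.

## 7. Empirical Coverage and a Linguistic Analysis of the Dichotomy

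Theorem 3 distinguishes Kiparsky's two proposals. Restricting a grammar to transparent orders guarantees efficient learning, and admitting either opaque order destroys the guarantee. Restricting it to feeding and counterbleeding gives no such guarantee.

Opacity alone is not the source of hardness, however. The second tractable class corresponds to the *direct mapping* view, in which all rules consult the underlying form (Kenstowicz and Kisseberth, 1979). In one tractable class, every context can be read from the input. In the other, every context can be read from the output. The hard series keep their contexts in intermediate forms that appear in neither.

The theorem also separates uniqueness from efficiency. Feeding does obstruct the unique decompositions sought by Schilling and Mortensen (2026). For example, "a to b, then b to c" and "a to c, then b to c" are transparent series with the same structure and composition. This is why our learners target the composition and do not claim to return the original rules. Feeding does not by itself obstruct efficiency. Conversely, the last two families of Lemma 9 never change a letter twice, so they are feeding-faithful and still hard. We do not claim that they meet the additional witnessing conditions of Schilling and Mortensen. Since our lower bounds allow arbitrary programs as hypotheses, they also apply to learners that return a series.

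Three limits should be kept in mind. First, the lower bounds concern the worst case, and the hard series are not plausible phonologies. Second, Definition 2 quantifies over all strings, so it counts interactions that a given lexicon may never realize. Third, the classification uses our convention that competition is bleeding. The convention on self-interaction plays no part in the lower bounds, since no rule in Lemma 9 opens, closes or supplies itself.

Sequential rules express right-hand contexts by delaying output, and Definition 1 treats such delays as changes. Appendix A avoids this by giving rules two-sided contexts directly, and extends the transparent learner to that setting for letter-to-letter rules.

## 8. Conclusion

We have classified the efficient learnability of series of sequential rules by the interactions they permit. Assuming one-way functions, there are exactly two maximal tractable sets of interactions: feeding with bleeding, and counterfeeding with counterbleeding. In both, the composition is learnable in time polynomial in the size of the series, even when its transducer is exponentially large.

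Two questions remain open. One is whether a transparent series can be learned efficiently when the hypothesis must itself be a series with the given structure. The other is whether the two-sided result extends to insertion and deletion, where the alignment between input and output is no longer observable.

## References

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Dana Angluin and Michael Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

Eric Baković. Opacity and ordering. In *The Handbook of Phonological Theory*, second edition. Wiley-Blackwell, 2011.

Jane Chandlee, Jeffrey Heinz, and Adam Jardine. Input strictly local opaque maps. *Phonology*, 35(2):171–205, 2018.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Sally A. Goldman and H. David Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2):255–267, 1996.

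Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

Johan Håstad, Russell Impagliazzo, Leonid A. Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5(2):165–196, 1990.

Wenyue Hua and Adam Jardine. Learning input strictly local functions from their composition. In *Proceedings of the 15th International Conference on Grammatical Inference*, pages 47–65, 2021.

Adam Jardine, Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Very efficient learning of structured classes of subsequential functions from positive data. In *Proceedings of the 12th International Conference on Grammatical Inference*, pages 94–108, 2014.

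Gaja Jarosz. Learning opaque and transparent interactions in Harmonic Serialism. In *Proceedings of the 2015 Annual Meeting on Phonology*, 2016.

Michael Kenstowicz and Charles Kisseberth. *Generative Phonology: Description and Theory*. Academic Press, 1979.

Paul Kiparsky. Linguistic universals and linguistic change. In *Universals in Linguistic Theory*, pages 170–202. Holt, Rinehart, and Winston, 1968.

Paul Kiparsky. Historical linguistics. In William O. Dingwall, editor, *A Survey of Linguistic Science*. University of Maryland, 1971.

Joshua Moerman. Learning product automata. In *Proceedings of the 14th International Conference on Grammatical Inference*, 2018. arXiv:1705.02850.

Atharva Naik, Prakam, Yash Mathur, Darsh Agrawal, Manav Kapadnis, Yuwei An, Clayton Marr, Carolyn Rose, and David Mortensen. PBEBench: A multi-step programming by examples reasoning benchmark inspired by historical linguistics. arXiv:2505.23126, 2025.

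Aleksei Nazarov and Joe Pater. Learning opacity in Stratal Maximum Entropy Grammar. *Phonology*, 34(2):299–324, 2017.

José Oncina, Pedro García, and Enrique Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):448–458, 1993.

Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Alessandro Ronca, Nadezda A. Knorozova, and Giuseppe De Giacomo. Automata cascades: Expressivity and sample complexity. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2023. arXiv:2211.14028.

William Schilling and David R. Mortensen. Linguistic faithfulness enables decomposition learning of sequential functions from given structure. 2026.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

## Appendix A. Transparent Rules with Right-Hand Contexts

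A *two-sided rule* $f_i$ has a right congruence $\sim_i$ and a left congruence $\approx_i$, both of finite index. At every position of its input, written $x\sigma y$, it replaces $\sigma$ by a letter $d_i(x,\sigma,y)$. All replacements are simultaneous. The new letter depends only on $\sigma$ and the pair $([x]_{\sim_i}, [y]_{\approx_i})$, which we call the *$i$-context* of the position. The learner is given both congruences. Now $m$ counts $i$-contexts over all $i$, and rewrites carry an $i$-context in place of a class.

We call a series of two-sided rules *transparent* if, whenever $i \leq j$ and $d_j(x,\sigma,y) = \tau \neq \sigma$,

$$x\sigma \sim_i x\tau, \qquad \sigma y \approx_i \tau y, \qquad d_i(x,\tau,y) = \tau. \tag{5}$$

Every transparent series of letter-to-letter sequential rules satisfies Equation 5 with trivial $\approx_i$. This follows from feeding-faithfulness and the relation $f_j(u) \sim_i u$ in the proof of Lemma 4. A rule that changes t to ɾ between vowels satisfies it as well.

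The left-to-right strategy is no longer available, because the right-hand context is unfinished. The learner instead recovers the contexts of the surface form one rule at a time.

**Theorem 11 (two-sided series)** *Transparent series of two-sided rules are efficiently learnable, with at most $nP^4 + 1$ equivalence queries.*

**Proof** By Equation 5, a single replacement allowed by $f_j$ preserves the $i$-context of every position for $i \leq j$. This includes $i = j$, so the replacements of $f_j$ may be made one at a time. Hence $f_j$ preserves all $i$-contexts for $i \leq j$. If $v = F(u)$, then $F^{(i-1)}(u)$ and $v$ therefore have the same $i$-contexts.

Fix a position $p$, write $v = x\, v[p]\, y$, and put $g_i(\sigma) = d_i(x,\sigma,y)$ and $G = g_n \circ \cdots \circ g_1$. We have just shown that $G(u[p]) = v[p]$. By Equation 5, a letter produced by a change of $g_j$ is fixed by $g_1, \ldots, g_j$. Two facts follow. The letter $v[p]$ is fixed by every $g_i$. Also, $G(\sigma) = G(g_i(\sigma))$ for the least $i$ with $g_i(\sigma) \neq \sigma$.

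Next we show that

$$G(\sigma) = v[p] \iff F(x\sigma y) = v. \tag{6}$$

For the backward direction, apply the previous paragraph with $x\sigma y$ in place of $u$. For the forward direction, put $\sigma_0 = \sigma$ and $\sigma_j = g_j(\sigma_{j-1})$. The replacements leading from $x\sigma_{j-1}y$ to $v$ are allowed by rules of index at least $j$, so these two strings have the same $j$-contexts. Each letter of $v$ is fixed in its own $j$-context. Hence $f_j(x\sigma_{j-1}y) = x\sigma_j y$ for every $j$, as required.

The hypothesis starts from $z_0 = u$ and runs $n$ rounds, each with its own table of levels. Round $i$ first records the $i$-contexts of $z_{i-1}$. At each position $p$, it starts with $B = \{u[p]\}$ and $Z = \emptyset$, and chooses items as in Section 5. It uses only rewrites of index at most $i$. Such a rewrite is live if its focus is in $B$ and its context is the one recorded at $p$ for its index. A chosen rewrite adds its output to $B$. After at most $|\Sigma|$ choices a stop is chosen, and its focus becomes $z_i[p]$. The hypothesis returns $z_n$.

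A situation for round $i$ consists of a surface form $v$, a position $p$ and a set $B$, where the recorded contexts at $p$ are those of $v$ and $G$ maps all of $B$ to $v[p]$. Soundness is defined as follows.

- A rewrite with output $\tau$ is sound if $G(\tau) = v[p]$.
- For $i < n$, a stop at $\sigma$ is sound if $x\sigma \sim_{i+1} x\,v[p]$ and $\sigma y \approx_{i+1} v[p]\,y$.
- For $i = n$, a stop at $\sigma$ is sound if $\sigma = v[p]$.

Given $v$, the learner can test stops from the structure, and rewrites by Equation 6.

Apply Lemma 7 with $H$ the genuine rewrites of index at most $i$. Its proof is unchanged by the new meaning of "live", and Equation 5 gives $(*)$. If the first applicable listed item carries a rewrite, that is the least-index change of its focus, so it is sound. If it carries a stop at $\sigma$, then $g_1, \ldots, g_i$ fix $\sigma$. So $\sigma$ reaches $v[p]$ through changes of index greater than $i$, and Equation 5 makes the stop sound. Lemma 5 thus allows at most $P^4$ demotions in each table.

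Finally, consider a run on $u$ with $v = F(u)$. Round 1 records the $1$-contexts of $v$. If all choices through round $i < n$ are sound, induction from each end of the string shows that $z_i$ has the $(i+1)$-contexts of $v$. If all choices in all rounds are sound, then $z_n = v$. Every counterexample therefore yields a first unsound choice, made in a situation, and the learner demotes its item. ■

## Appendix B. Identification in the Limit

The learners of Theorems 6 and 8 also identify $F$ in the limit from input–output pairs (Gold, 1967). We adapt the usual simulation of a query learner by a sample (Goldman and Mathias, 1996).

Say that a sample *refutes* a choice if its pairs show that the choice was made in a situation and was unsound. In Theorem 6, the values of $F$ on $u$ and $u\sigma$ suffice. In Theorem 8, the values on $v$, $v\sigma$, $vw$ and the strings $v\zeta$ with $\zeta \in Z$ suffice.

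Given a sample, start from the initial hypothesis and repeat the following. Take the length-lexicographically least input $u$ in the sample on which the hypothesis errs, and halt if there is none. Demote the item of the first refuted choice in the run on $u$. If no choice is refuted, double the cap when there is one and $|F(u)| > c|u|$, and otherwise halt. By Lemma 5, this takes time polynomial in $m$, $|\Sigma|$ and the size of the sample.

Now run the query learner with least counterexamples, demoting the first unsound choice each time. Let $C$ contain these counterexamples and the pairs that refute the demoted choices. On every sample of $F$ containing $C$, the procedure above makes the same updates, by induction, and so returns the same correct hypothesis. Thus $C$ is a characteristic sample. It has polynomially many pairs in $m$ and $|\Sigma|$, although we claim no polynomial bound on their lengths.
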